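# Shape Restricted Smoothing Splines and the Minimax Risk of an Arbitrary Design

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study smoothing splines of order $k$ under the restriction $m^{(r)}\ge0$. The design is arbitrary, the errors are independent and centred with bounded variances, and the loss is the mean squared error at the design points. Three results are obtained: (1) for $r>k$, the maximal risk of the spline with penalty weight $1/n$ over a restricted Sobolev ball is at most a constant times the Gaussian minimax risk *of the given design*, plus a term of order $(\log n)/n$; (2) for $r>k$, this minimax risk is determined, to the same accuracy, by counting intervals, and the rate theorem of Mammen and Thomas-Agnan follows without their bound on $m^{(r-1)}$ and without exponential moments; (3) for $r\le k$, there are designs on which the spline misses the minimax risk by a factor of order at least $(\log n)^{1/3}$, however the penalty weight is chosen.

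*Key words:* convexity, heavy tails, irregular design, minimax risk, oracle inequality, smoothing splines

## 1. Introduction

This paper asks when a shape constrained smoothing spline is nearly as accurate as the design allows. The observations are

$$Y_i=m_0(x_i)+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$

Fix integers $k\ge1$ and $r\ge0$. The points $x_i\in[0,1]$ are non-random. Ties are allowed, but at least $k$ of the points are distinct. For some $\sigma>0$ we suppose that

$$\epsilon_1,\dots,\epsilon_n\text{ are independent},\qquad \mathrm E\epsilon_i=0,\qquad \mathrm E\epsilon_i^2\le\sigma^2. \tag{2}$$

Put $\|g\|_n^2=n^{-1}\sum_i g(x_i)^2$ and $J(m)=\int_0^1m^{(k)}(x)^2dx$. Let $\mathcal H_k$ be the Sobolev space of order $k$ on $[0,1]$. Let $\mathcal M_{k,r}$ be the cone of all $m\in\mathcal H_k$ with $m^{(r)}\ge0$ on $(0,1)$, in the sense of distributions. For $\lambda>0$ the constrained smoothing spline is

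$$\hat m_\lambda=\arg\min_{m\in\mathcal M_{k,r}}\Big[\frac1n\sum_{i=1}^n\{Y_i-m(x_i)\}^2+\lambda J(m)\Big]. \tag{3}$$

It exists and is unique, because $\|m\|_n^2+\lambda J(m)$ is the square of a Hilbert norm on $\mathcal H_k$ and the cone is closed and convex.

The main result of Mammen & Thomas-Agnan (1999, prop. 1) extends work of Utreras (1985). With $p=\max(k,r)$, subexponential errors and $\lambda_n$ of exact order $n^{-2p/(2p+1)}$, it gives

$$\|\hat m_{\lambda_n}-m_0\|_n^2=O_P(n^{-2p/(2p+1)}),\qquad J(\hat m_{\lambda_n})=O_P(1). \tag{4}$$

The shape restriction improves this rate only when $r>k$. In that case, however, their result concerns a modification of (3) with the further constraint $|m^{(r-1)}|\le D<\infty$. No such $D$ accommodates, for example, $m_0(x)=-x^{2/3}\in\mathcal M_{1,2}$. Also, their matching lower bound requires spacings of exact order $1/n$.

We use a benchmark that depends on the design. Let $\mathcal B(A)=\{m\in\mathcal M_{k,r}:J(m)\le A\}$ and

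$$R_n(A)=\inf_{\tilde m}\sup_{m_0\in\mathcal B(A)}\mathrm E\|\tilde m-m_0\|_n^2. \tag{5}$$

In (5) the errors are i.i.d. $N(0,\sigma^2)$, the design is the given one, and the infimum is over all estimates. For $r>k$ we prove, under (2) alone, that

$$\sup_{m_0\in\mathcal B(A)}\mathrm E\|\hat m_{1/n}-m_0\|_n^2\le CR_n(A)+\frac{A+C\sigma^2\log(en)}{n}. \tag{6}$$

Here and below, $c$ and $C$ are positive constants that depend only on $k$ and $r$. The estimate in (6) uses neither $A$ nor $\sigma$. For $r\le k$ we show that (6) fails for every choice of the penalty weight.

Much related work concerns least squares without a penalty, see Mammen (1991). Zhang (2002) treated monotone regression under second moments. For convex regression with Gaussian errors and equidistant design, Guntuboyina & Sen (2015) obtained the rate $n^{-4/5}$ up to a logarithm, which Chatterjee (2016) removed. Bellec (2018) proved oracle inequalities with leading constant one. He also found designs on which the rate for bounded convex functions is only $n^{-2/3}$.

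For convex regression with heavy tails and random design, see Han & Wellner (2018) and Kuchibhotla & Patra (2022). Baraud & Maillard (2025) allow heavy tails and irregular designs, using another estimate and absolute loss. These papers do not compare the risk with the minimax risk of each individual design. In the Gaussian model, Neykov (2023) expressed the minimax risk of a convex set through its local entropy. Prasadan & Neykov (2024) gave criteria for least squares to attain it, and examples where it does not. We know of no earlier result of the form (6) for the estimate (3).

Section 2 contains the risk bounds. Section 3 discusses the condition $r>k$ and the logarithmic term. All proofs are in section 4.

## 2. Risk bounds and rates of convergence

Our main result is an oracle inequality. It holds simultaneously in $\lambda$, so the penalty weight may depend on the data. The function $m_0$ need not satisfy the shape restriction.

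**Proposition 1**

*Let $r>k\ge1$, $A\ge0$ and $0<\lambda_0\le1$, and assume (1) and (2). For each $m\in\mathcal B(A)$ there is a random variable $Z\ge0$ with*

$$\mathrm EZ\le C\Big\{R_n(A)+\frac{\sigma^2}{n}\log\frac e{\lambda_0}\Big\} \tag{7}$$

*such that, for all $\lambda\ge\lambda_0$,*

$$\|\hat m_\lambda-m_0\|_n^2+\frac\lambda2J(\hat m_\lambda)\le\|m-m_0\|_n^2+\lambda J(m)+Z. \tag{8}$$

*The same holds if the minimum in (3) is taken over a closed convex subset of $\mathcal M_{k,r}$ that contains $m$.*

The choice $m=m_0$ and $\lambda=\lambda_0=1/n$ gives (6). The last sentence covers the constraint $|m^{(r-1)}|\le D$, as well as further sign restrictions such as monotonicity of a convex function.

To evaluate $R_n(A)$, let $\mathcal P_j$ denote the polynomials of degree at most $j$. For an interval $I$ put

$$\kappa(I)^2=\min_{P\in\mathcal P_{r-2}}\sum_{i:\,x_i\in I}\{x_i^{r-1}-P(x_i)\}^2. \tag{9}$$

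This number increases with $I$. It is positive if and only if $I$ contains at least $r$ distinct design points. For errors of variance $\sigma^2$, the leading coefficient of a polynomial of degree $r-1$ fitted on $I$ then has standard deviation $\sigma/\kappa(I)$.

We divide $(0,1)$ into the *cells* $[2^{-j-1},2^{-j})$ and $[1-2^{-j},1-2^{-j-1})$, $j\ge1$. The length of an interval $B$ is denoted by $\ell(B)$. A *family* is a finite set $\mathcal F$ of disjoint intervals with $\kappa>0$, each contained in a cell. Let $\mathcal F_B$ consist of the members that lie in the cell $B$. With $\beta=r-k-1/2$, define

$$\operatorname{size}(\mathcal F)=\sum_B(\#\mathcal F_B-1)_+,\qquad \operatorname{cost}(\mathcal F)=\sum_B\Big\{\ell(B)^\beta\sum_{I\in\mathcal F_B}\frac1{\kappa(I)}\Big\}^2.$$

Let $N(a)$ be the largest size of a family whose cost is at most $a$.

**Proposition 2**

*Let $r>k\ge1$. For every design and every $A\ge0$,*

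$$c\,\frac{\sigma^2}{n}N(A/\sigma^2)\le R_n(A)\le C\,\frac{\sigma^2}{n}\big\{N(A/\sigma^2)+\log(e+nA/\sigma^2)\big\}. \tag{10}$$

*Let $0<d\le1$ and $C_0\ge1$. Suppose that, for every cell $B$ and every $0<\eta\le1$, the design points in $B$ can be covered by at most $C_0\eta^{-d}$ closed intervals of length $\eta\ell(B)$. Then*

$$N(a)\le C'(na)^{d/(3d+2r-2)}, \tag{11}$$

*where $C'$ depends only on $k,r,d$ and $C_0$.*

Every design satisfies the covering condition with $d=1$ and $C_0=2$. Thus the variable in proposition 1 always obeys

$$\mathrm EZ\le C\Big\{A^{1/(2r+1)}\Big(\frac{\sigma^2}n\Big)^{2r/(2r+1)}+\frac{\sigma^2}n\log\frac e{\lambda_0}\Big\}. \tag{12}$$

**Corollary 1**

*Let $k\ge1$, $r\ge0$ and $m_0\in\mathcal M_{k,r}$. Assume (1) and (2), with $\sigma$ fixed, for any sequence of designs. If the random weights $\lambda_n>0$ satisfy $\lambda_n=O_P(n^{-2p/(2p+1)})$ and $\lambda_n^{-1}=O_P(n^{2p/(2p+1)})$, then (4) holds for the estimate (3). For $r>k$, the first relation in (4) requires only*

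$$\lambda_n=O_P(n^{-2r/(2r+1)}),\qquad \log(1/\lambda_n)=O_P(n^{1/(2r+1)}).$$

For $r\le k$ this is essentially the linear theory of smoothing splines, and we include it for completeness. For $r>k$ it removes the bound $D$ and the exponential moments from the theorem of Mammen & Thomas-Agnan (1999), and it admits exponentially small weights. In particular, the spline with $k=1$ estimates a convex function with square integrable derivative at the rate $n^{-4/5}$ on every design. Random designs are covered by conditioning, provided (2) holds given the design.

On irregular designs the spline can do better than (4) by a power of $n$.

**Corollary 2**

*Let $r>k\ge1$, and fix $A,\sigma>0$. Let the design consist of the left end points of the $n=2^g$ intervals of generation $g$ of the middle-thirds Cantor set. Put $d=\log2/\log3$. Then $R_n(A)$ has exact order*

$$n^{-(2d+2r-2)/(3d+2r-2)}.$$

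*Under (2), the maximal risk of $\hat m_{1/n}$ over $\mathcal B(A)$ is at most of this order.*

## 3. Limitations of constrained smoothing splines

Proposition 1 does not extend to $r\le k$, even if $\lambda$ is chosen with knowledge of the data and of $m_0$.

**Proposition 3**

*Let $0\le r\le k$, and let the errors be i.i.d. $N(0,1)$. There are sample sizes $n\to\infty$, designs and functions $m_0=m_{0,n}\in\mathcal B(1)$ such that, with probability tending to one,*

$$\inf_{\lambda>0}\|\hat m_\lambda-m_0\|_n^2\ge c(\log n)^{1/3}\{R_n(1)+n^{c-1}\}. \tag{13}$$

*For $r=k$ one may take $m_0(x)=x^k/k!$ for all $n$.*

Consequently, a bound of the form (6) holds for all designs if and only if $r>k$. We do not claim that $(\log n)^{1/3}$ is the largest possible factor in (13).

The logarithmic term cannot be dropped from (7)–(8), even for equidistant points.

**Proposition 4**

*Let $r>k\ge1$, $x_i=i/n$ and $m_0=0$, and let the errors be i.i.d. $N(0,\sigma^2)$. Then $R_n(0)\le k\sigma^2/n$, whereas for $n^{-2k}\le\lambda\le1$,*

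$$\mathrm E\{\|\hat m_\lambda\|_n^2+\lambda J(\hat m_\lambda)\}\ge c\,\frac{\sigma^2}n\log\frac e\lambda.$$

## 4. Proofs

Rescaling the observations, and noting that additional Gaussian noise cannot decrease a minimax risk, we get

$$R_n(bA)\le bR_n(A)\qquad(b\ge1). \tag{14}$$

By rescaling we also assume $\sigma=1$ from now on.

Write $\langle f,g\rangle_I=\sum_{i:x_i\in I}f(x_i)g(x_i)$ and $|f|_I^2=\langle f,f\rangle_I$. The same notation is used for the vector $\epsilon$. We omit the subscript for $I=[0,1]$, so that $|f|^2=n\|f\|_n^2$. If $\Pi$ is the projection onto $\mathcal P_j$ for $\langle\cdot,\cdot\rangle_I$, then $\mathrm E|\Pi\epsilon|_I^2\le j+1$.

For $r>k$ put $s=r-1\ge1$. For $f\in\mathcal M_{k,r}$ let $u_f$ be the non-decreasing, right continuous version of $f^{(s)}/s!$, and let $\mu_f$ be its Stieltjes measure on $(0,1)$. If $I$ contains $n_I$ design points, counted with multiplicity, then

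$$\kappa(I)\le n_I^{1/2}\ell(I)^s\le n^{1/2}. \tag{15}$$

*Proof of proposition 1.* We use four lemmas, whose proofs follow the present one.

**Lemma 1**

*Let $I$ be an interval with end points $0<v\le w<1$, and let $f\in\mathcal M_{k,r}$.*

*(a) If $\kappa(I)>0$, let $a_I(h)$ be the coefficient of $x^s$ in the least squares fit on $I$ to a function $h$ from $\mathcal P_s$. Then*

$$|a_I(h)|\le|h|_I/\kappa(I),\qquad u_f(v)\le a_I(f)\le u_f(w-).$$

*(b) There is a $P\in\mathcal P_s$ with $|f-P|_I\le r^{1/2}\kappa(I)\mu_f(I)$.*

*(c) There is a random variable $\xi$, not depending on $f$, with $\mathrm E\xi^2\le C$ and*

$$|\langle\epsilon,f\rangle_I|\le\xi\{|f|_I+\kappa(I)\mu_f(I)\}.$$

**Lemma 2**

*Let $U$ be an open interval with closure in $(0,1)$, and let $\delta>0$. There are a non-random integer $K\ge0$, disjoint intervals $F_1,\dots,F_K\subset U$ with $\kappa(F_l)\ge2^l/\delta$, and a random variable $\Xi$ with $\mathrm E\Xi^2\le C(K+1)$, such that*

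$$|\langle\epsilon,f\rangle_U|\le\Xi\{|f|_U+\mu_f(U)/\delta\}\qquad\text{for all }f\in\mathcal M_{k,r}.$$

**Lemma 3**

*There is a constant $C_1\ge1$, depending only on $k$ and $r$, with $\sum_B\ell(B)^{2\beta}\mu_f(B)^2\le C_1J(f)$ for all $f\in\mathcal M_{k,r}$.*

**Lemma 4**

*For every interval $I\subset[0,1]$ there is a random variable $\xi$ with $\mathrm E\xi^2\le C\{1+n_I\ell(I)^{2k-1}/(n\lambda_0)\}$ such that*

$$|\langle\epsilon,h\rangle_I|\le\xi\Big\{|h|_I^2+n\lambda_0\int_I(h^{(k)})^2\Big\}^{1/2}\qquad\text{for all }h\in\mathcal H_k.$$

*Step 1: reduction.* We begin with the strong convexity argument used by Bellec (2018). For $h=\hat m_\lambda-m$, the criterion in (3) at $m$ exceeds its minimum by at least $\|h\|_n^2+\lambda J(h)$. This uses only the convexity of the feasible set. Hence

$$\|\hat m_\lambda-m_0\|_n^2+\lambda J(\hat m_\lambda)\le\|m-m_0\|_n^2+\lambda J(m)+\frac{2\langle\epsilon,h\rangle-|h|^2-n\lambda J(h)}n. \tag{16}$$

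It is therefore enough to find $Z$ that satisfies (7) and

$$2\langle\epsilon,h\rangle\le nZ+|h|^2+n\lambda_0J(h)+\tfrac12n\lambda_0J(g) \tag{17}$$

for all $g\in\mathcal M_{k,r}$, where $h=g-m$.

*Step 2: a partition.* Put $L=\lceil\log_2(1/\lambda_0)\rceil+2$, $\tau=2^{-L}$ and $\mu=\mu_m$. The interval $[\tau,1-\tau]$ meets at most $2L$ cells, each of length at least $\tau/2$. We partition it by a stopping rule, in the spirit of Birman & Solomjak (1967).

Let $t_0=\tau$, and let $t_j$ be the smallest $t\in(t_{j-1},1-\tau)$ with

$$\kappa((t_{j-1},t])\,\mu((t_{j-1},t])\ge1.$$

The left hand side is non-decreasing, right continuous and zero near $t_{j-1}$. So there is a smallest such $t$ whenever there is one at all. If there is none, put $t_j=1-\tau$ and $q=j$, and stop. This happens after finitely many steps, because each earlier step uses up a design point.

With $I_j=(t_{j-1},t_j]$ and $U_j=(t_{j-1},t_j)$, we have

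$$\kappa(U_j)\mu(U_j)\le1\quad(j\le q),\qquad 1/\kappa(I_j)\le\mu(I_j)\quad(j<q). \tag{18}$$

For $2\le j\le q-2$ put $I_j^*=I_{j-1}\cup I_j\cup I_{j+1}$ and $\delta_j=\mu(I_j^*)$. Lemma 1(a) gives

$$\mu_g(U_j)\le a_{I_{j+1}}(g)-a_{I_{j-1}}(g),\qquad a_{I_{j+1}}(m)-a_{I_{j-1}}(m)\le\delta_j.$$

Since $g=m+h$, lemma 1(a) and (18) imply

$$\mu_g(U_j)/\delta_j\le1+|h|_{I_{j-1}}+|h|_{I_{j+1}}. \tag{19}$$

This inequality takes the place of a prescribed bound on $g^{(r-1)}$.

For the remaining indices, of which there are at most three, put $\delta_j=\tau^{-\beta}(n\lambda_0)^{-1/2}$. By lemma 3 and the Cauchy–Schwarz inequality, $\mu_g([\tau,1-\tau])\le C\tau^{-\beta}J(g)^{1/2}$. For these indices, therefore,

$$\mu_g(U_j)/\delta_j\le C\{n\lambda_0J(g)\}^{1/2}. \tag{20}$$

*Step 3: the noise.* Apply lemma 2 to $U_j$ and $\delta_j$, and denote the resulting objects by $K_j$, $F_{j,l}$ and $\Xi_j$. By lemma 1(b) and (18), there are non-random $P_j\in\mathcal P_s$ with $|m-P_j|_{U_j}\le r^{1/2}$. The function $g-P_j$ lies in $\mathcal M_{k,r}$ and has the measure $\mu_g$. Thus

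$$|\langle\epsilon,h\rangle_{U_j}|\le\Xi_j\{|h|_{U_j}+r^{1/2}+\mu_g(U_j)/\delta_j\}+|\langle\epsilon,m-P_j\rangle_{U_j}|.$$

The last term has second moment at most $r$.

At each point $t_j$, $1\le j<q$, projection onto the constants gives $|\langle\epsilon,h\rangle_{\{t_j\}}|\le\xi_j|h|_{\{t_j\}}$ with $\mathrm E\xi_j^2\le1$. On $[0,\tau]$ and $[1-\tau,1]$ we use lemma 4. There $\mathrm E\xi^2\le C$, because $\tau^{2k-1}\le\lambda_0$.

We add these bounds and use (19), (20) and the Cauchy–Schwarz inequality. This gives

$$|\langle\epsilon,h\rangle|\le W\big\{q+|h|^2+n\lambda_0J(h)+\tfrac12n\lambda_0J(g)\big\}^{1/2},$$

where $W$ does not depend on $g$ and

$$\mathrm EW^2\le C\Big(q+\sum_{j=1}^qK_j\Big). \tag{21}$$

So (17) holds with $Z=(W^2+q)/n$.

*Step 4: counting.* Consider any $M$ disjoint subintervals of $[\tau,1-\tau]$ with $\kappa>0$. At most $2L$ of them fail to lie in a single cell. The others form a family of size at least $M-4L$.

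Apply this first to $I_1,\dots,I_{q-1}$. By (18) and lemma 3, the resulting family has cost at most $C_1A$. Hence

$$q\le N(C_1A)+4L+1. \tag{22}$$

Next let $2\le j\le q-2$, and let $\nu_j$ be the number of cells that meet $I_j^*$. Each point lies in at most three of the $I_j^*$, so $\sum_j\nu_j\le q+6L$. Let $\mathcal F$ consist of those $F_{j,l}$, $2\le j\le q-2$, that have $l>r\nu_j$ and lie in a single cell. Then

$$\operatorname{size}(\mathcal F)\ge\sum_{j=2}^{q-2}K_j-r(q+6L)-4L. \tag{23}$$

Number the cells from left to right by the integers. Let $\rho(B,B')$ be the absolute difference of the numbers of $B$ and $B'$, so that $\ell(B)\le2^{\rho(B,B')}\ell(B')$. If both cells meet $I_j^*$, then $\rho(B,B')<\nu_j$. Since $r\ge\beta+1$, we then have

$$\ell(B)^\beta2^{-r\nu_j}\le2^{-\rho(B,B')}\ell(B')^\beta.$$

Furthermore, $\sum_{l>r\nu_j}1/\kappa(F_{j,l})\le2^{-r\nu_j}\delta_j$. For every cell $B$ it follows that

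$$
\begin{aligned}
\ell(B)^\beta\sum_{I\in\mathcal F_B}\frac1{\kappa(I)}
&\le\sum_{j:\,I_j^*\cap B\ne\emptyset}\ \sum_{B'}\ell(B)^\beta2^{-r\nu_j}\mu(I_j^*\cap B')\\
&\le3\sum_{B'}2^{-\rho(B,B')}\ell(B')^\beta\mu(B').
\end{aligned}
$$

Young's convolution inequality and lemma 3 give $\operatorname{cost}(\mathcal F)\le C_2A$, with $C_2=81C_1$. So the left hand side of (23) is at most $N(C_2A)$.

For each remaining index $j$, (15) gives $K_j\le\log_2(\tau^{-\beta}\lambda_0^{-1/2})\le CL$. Together with (21)–(23), this proves

$$\mathrm EZ\le C\{N(C_2A)+\log(e/\lambda_0)\}/n. \tag{24}$$

The lower bound in (10) is proved below without the use of proposition 1. That bound, (14) and (24) yield (7). ∎

*Proof of lemma 1.* If $\kappa(I)=0$, then $f$ agrees with a member of $\mathcal P_s$ at the design points in $I$, and (b) and (c) are immediate. So let $\kappa(I)>0$. We use two classical facts.

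First, a divided difference of order $s$ at distinct points satisfies

$$[y_0,\dots,y_s]f=\int u_f(t)\,b(t)\,dt, \tag{25}$$

where $b$ is a probability density on the convex hull of the points and depends only on them (Curry & Schoenberg, 1966).

Second, let $S$ run through the sets of $j$ indices whose design points are distinct and lie in $I$, where $j\le s+1$. Let $V_S$ be the Vandermonde determinant of these points, and put $\Delta_j=\sum_SV_S^2$. The least squares fit from $\mathcal P_{j-1}$ is the average, with weights $V_S^2/\Delta_j$, of the polynomials that interpolate on the sets $S$. This is Jacobi's formula, a consequence of Cramer's rule and the Cauchy–Binet formula; see Ben-Tal & Teboulle (1990). Moreover, $\Delta_j$ is the Gram determinant of $1,\dots,x^{j-1}$, so that $\kappa(I)^2=\Delta_{s+1}/\Delta_s$.

With $j=s+1$, we see that $a_I(f)$ is an average of divided differences. Hence (25) gives $u_f(v)\le a_I(f)\le u_f(w-)$. Let $Q$ be the monic orthogonal polynomial of degree $s$. Then $|Q|_I=\kappa(I)$ and $a_I(h)=\langle h,Q\rangle_I/\kappa(I)^2$. This proves (a).

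Now let $\varphi_t$ be the residual of $(\cdot-t)_+^s$ after the least squares fit from $\mathcal P_{s-1}$. For $\#S=s$ put $\pi_S=V_S^2/\Delta_s$ and $\omega_S(x)=\prod_{j\in S}(x-x_j)$. Jacobi's formula and Newton's remainder formula give, for $x_i\in I$,

$$\varphi_t(x_i)=\sum_S\pi_S\,\omega_S(x_i)\,[(x_j)_{j\in S},x_i](\cdot-t)_+^s.$$

Terms with $\omega_S(x_i)=0$ are omitted. By (25), each divided difference here is a continuous, non-increasing function of $t\in[0,1]$. It has values in $[0,1]$ and vanishes at $t=1$.

Separate the terms according to the sign of $\omega_S(x_i)$. This gives $\varphi_t(x_i)=\varphi_i^+(t)-\varphi_i^-(t)$. The functions $\varphi_i^\pm$ are continuous and non-increasing, vanish at $t=1$, and satisfy

$$\varphi_i^++\varphi_i^-\le\Phi_i:=\sum_S\pi_S|\omega_S(x_i)|.$$

Since $V_S^2\omega_S(x_i)^2=V_{S\cup\{i\}}^2$, Jensen's inequality yields

$$\sum_{i:\,x_i\in I}\Phi_i^2\le\sum_{i:\,x_i\in I}\sum_S\pi_S\omega_S(x_i)^2=(s+1)\frac{\Delta_{s+1}}{\Delta_s}=r\kappa(I)^2. \tag{26}$$

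By Taylor's formula, $f$ differs on $I$ from $\int_{(v,w)}(\cdot-t)_+^s\mu_f(dt)$ by a member of $\mathcal P_s$. So there is a $P\in\mathcal P_s$ with

$$f(x_i)=P(x_i)+\int_{(v,w)}\varphi_t(x_i)\,\mu_f(dt)\qquad(x_i\in I).$$

Now (b) follows from (26). With $\Pi$ the projection onto $\mathcal P_s$, we also obtain

$$|\langle\epsilon,f\rangle_I|\le|\Pi\epsilon|_I\{|f|_I+r^{1/2}\kappa(I)\mu_f(I)\}+\mu_f(I)\sup_t|\langle\epsilon,\varphi_t\rangle_I|.$$

For (c) it remains to show, for either sign, that

$$\mathrm E\sup_t\Big\{\sum_i\epsilon_i\varphi_i^\pm(t)\Big\}^2\le C\sum_i\Phi_i^2. \tag{27}$$

We use the standard argument for monotone processes. By symmetrization (van der Vaart & Wellner, 1996, lem. 2.3.6), the errors may be multiplied by independent random signs, at the cost of a factor 4. Given $\epsilon$, the symmetrized process is sub-Gaussian for the distance whose square is

$$\sum_i\epsilon_i^2\{\varphi_i^\pm(t)-\varphi_i^\pm(t')\}^2\le|H(t)-H(t')|,\qquad H(t)=\sum_i\epsilon_i^2\varphi_i^\pm(t)^2.$$

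The function $H$ has values in $[0,\Gamma^2]$, where $\Gamma^2=\sum_i\epsilon_i^2\Phi_i^2$. The index set is therefore covered by at most $1+\eta^{-2}$ balls of radius $\eta\Gamma$. The process vanishes at $t=1$. By Dudley's inequality (ibid., cor. 2.2.5), the conditional $L_2$-norm of its supremum is at most

$$C\Gamma\int_0^1\{\log(2+\eta^{-2})\}^{1/2}d\eta\le C\Gamma.$$

Since $\mathrm E\Gamma^2\le\sum_i\Phi_i^2$, we get (27). ∎

*Proof of lemma 2.* Put $\eta_l=2^l/\delta$ and $U^{(0)}=U$. We cut $U$ into pieces, working inwards from both ends. At step $l\ge1$, write $U^{(l-1)}=(v,w)$.

If $\kappa(U^{(l-1)})<\eta_l$, declare this interval a piece and stop. Otherwise, let $v'$ be the smallest point of $(v,w)$ with $\kappa((v,v'])\ge\eta_l$, and let $w'$ be the largest with $\kappa([w',w))\ge\eta_l$.

- If $v'\ge w'$, declare $(v,v')$, $\{v'\}$ and $(v',w)$ pieces, and stop.
- If $v'<w'$, put $F_l=(v,v']$, $F_l'=[w',w)$ and $U^{(l)}=(v',w')$. Declare $(v,v')$, $\{v'\}$, $\{w'\}$ and $(w',w)$ pieces, and continue.

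By (15) the construction stops, say at step $K+1$. Step $l$ produces at most four pieces. They lie in $U^{(l-1)}$ and have $\kappa<\eta_l$.

For $1\le l\le K$, lemma 1(a) gives

$$\mu_f(U^{(l)})\le a_{F_l'}(f)-a_{F_l}(f)\le(|f|_{F_l}+|f|_{F_l'})/\eta_l.$$

So a piece $I$ of step $l+1$ satisfies $\kappa(I)\mu_f(I)\le2(|f|_{F_l}+|f|_{F_l'})$. A piece of the first step satisfies $\kappa(I)\mu_f(I)\le2\mu_f(U)/\delta$. Summation over all pieces gives

$$\sum_I\{|f|_I+\kappa(I)\mu_f(I)\}^2\le C\{|f|_U^2+\mu_f(U)^2/\delta^2\}.$$

Apply lemma 1(c) to each of the at most $4(K+1)$ pieces. The claim then follows from the Cauchy–Schwarz inequality. ∎

*Proof of lemma 3.* Let $2B$ be the interval with the same centre as $B$ and twice its length. These intervals have their closures in $(0,1)$ and have bounded overlap. Choose a smooth $\chi\ge1_B$ with support in $2B$ and $|\chi^{(r-k)}|\le C\ell(B)^{k-r}$. Then

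$$s!\,\mu_f(B)\le\Big|\int\chi^{(r-k)}f^{(k)}\Big|\le C\ell(B)^{-\beta}\Big\{\int_{2B}(f^{(k)})^2\Big\}^{1/2}.$$

Multiply by $\ell(B)^\beta$, square, and sum over $B$. ∎

*Proof of lemma 4.* On $I$ write $h=P+h_1$, where $P\in\mathcal P_{k-1}$ and

$$h_1(x)=\int_I\frac{(x-t)_+^{k-1}}{(k-1)!}h^{(k)}(t)\,dt.$$

Put $\gamma=n_I\ell(I)^{2k-1}$ and $J_I=\int_I(h^{(k)})^2$. Then $|h_1|_I^2\le\gamma J_I$ and $|\langle\epsilon,h_1\rangle_I|\le W_IJ_I^{1/2}$, where

$$W_I^2=\int_I\langle\epsilon,(\cdot-t)_+^{k-1}\rangle_I^2\,dt,\qquad \mathrm EW_I^2\le\gamma.$$

With $\Pi$ the projection onto $\mathcal P_{k-1}$, we obtain

$$|\langle\epsilon,h\rangle_I|\le|\Pi\epsilon|_I|h|_I+(\gamma^{1/2}|\Pi\epsilon|_I+W_I)J_I^{1/2}.$$

The Cauchy–Schwarz inequality gives the claim. ∎

*Proof of proposition 2.* For the lower bound, take a family of cost at most $A$ and of size $N=N(A)\ge1$. It contains $N$ pairs $(F_j,F_j')$ of consecutive members of the same cell, with $F_j$ to the left of $F_j'$. Let $t_j$ be the right end point of $F_j$. It lies in the same cell. Put $\delta_j=1/\kappa(F_j)+1/\kappa(F_j')$ and

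$$G_t(x)=(x-t)_+^s-1(t<\tfrac12)(x-t)^s,\qquad m_\theta=\sum_{j=1}^N\theta_j\delta_jG_{t_j}\quad(\theta\in\mathbb R^N).$$

On each member of the family, $m_\theta$ is a polynomial of degree at most $s$. Its coefficient of $x^s$ changes by $\theta_j\delta_j$ from $F_j$ to $F_j'$. By lemma 1(a), $|\theta_j|\le\max(|m_\theta|_{F_j},|m_\theta|_{F_j'})$. Each member occurs in at most two pairs, so

$$\sum_j\theta_j^2\le2|m_\theta|^2\qquad(\theta\in\mathbb R^N). \tag{28}$$

For $\theta\in[0,b]^N$ we have $m_\theta\in\mathcal M_{k,r}$ and $\mu_{m_\theta}(B)\le2b\sum_{I\in\mathcal F_B}1/\kappa(I)$. Let $e_B$ be $\ell(B)^{-1/2}$ times the indicator of $[0,2\ell(B)]$ if $B$ is in the left half of $(0,1)$, and of $[1-2\ell(B),1]$ otherwise. Then

$$|G_t^{(k)}|\le C\ell(B)^\beta e_B\quad(t\in B),\qquad\int e_Be_{B'}\le2\cdot2^{-\rho(B,B')/2}.$$

It follows that $J(m_\theta)\le C\sum_B\ell(B)^{2\beta}\mu_{m_\theta}(B)^2\le Cb^2A$. Fix $b>0$, depending only on $k$ and $r$, so that all these functions lie in $\mathcal B(A)$.

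Write $(m_\theta(x_i))_i=T\theta$. By (28), all eigenvalues of $T^\top T$ are at least $1/2$. Give the $\theta_j$ independent prior densities $(2/b)\sin^2(\pi\theta_j/b)$ on $[0,b]$. Their Fisher information is $\iota=4\pi^2/b^2$. The multivariate van Trees inequality (Van Trees, 1968; see also Gill & Levit, 1995) states here that every estimate $\hat\theta$ satisfies

$$\mathrm E(\hat\theta-\theta)(\hat\theta-\theta)^\top\ge(T^\top T+\iota\,\mathrm{Id})^{-1}$$

in the positive semidefinite order. Projection onto the range of $T$ does not increase the loss, so it suffices to consider estimates of the form $T\hat\theta$. Therefore

$$nR_n(A)\ge\operatorname{tr}\{T^\top T(T^\top T+\iota\,\mathrm{Id})^{-1}\}\ge N/(1+2\iota).$$

For the upper bound in (10), apply (8) and (24) with $m=m_0\in\mathcal B(A/C_2)$ and $\lambda=\lambda_0=1/(1+nA)$. Then use (14).

To prove (11), let a family of cost at most $a$ have $M\ge1$ members in the cell $B$. We claim that

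$$\sum_{I\in\mathcal F_B}1/\kappa(I)\ge c'M^{3/2+s/d}\,n^{-1/2}\ell(B)^{-s}, \tag{29}$$

where $c'>0$ depends only on $r$, $d$ and $C_0$. For $M\le8C_0$ this follows from (15).

For $M>8C_0$, use a covering with $C_0\eta^{-d}=M/8$. At most $M/4$ members contain an end point of a covering interval. Each of the others lies inside a covering interval, since it contains a design point. Also, at most $M/4$ members contain more than $4n/M$ design points. By (15), at least $M/2$ members have $\kappa\le2(n/M)^{1/2}\{\eta\ell(B)\}^s$. This gives (29).

Since $2s-2\beta=2k-1$, the bound on the cost and (29) imply

$$M^{3+2s/d}\le(c')^{-2}na\,\ell(B)^{2k-1}.$$

Every positive power of $\ell(B)$ is summable over the cells, and (11) follows. ∎

*Proof of corollary 1.* For $r>k$, use (8) and (12) with $m=m_0$, $A=J(m_0)$ and $\lambda_0=\exp(-bn^{1/(2r+1)})$. By choosing $b$ large, the probability of $\lambda_n<\lambda_0$ can be made arbitrarily small. Hence

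$$\|\hat m_{\lambda_n}-m_0\|_n^2+\lambda_nJ(\hat m_{\lambda_n})=O_P(n^{-2p/(2p+1)}). \tag{30}$$

For $r\le k$, apply lemma 4, which does not involve $r$, to a partition of $[0,1]$ into $q=\lceil\lambda_0^{-1/(2k)}\rceil$ intervals of equal length. The second moments of the variables $\xi$ add up to at most $C(q+q^{1-2k}/\lambda_0)\le Cq$. For all $\lambda\ge\lambda_0$, the last term of (16) is thus bounded by one variable with expectation at most $Cq/n$. Taking $\lambda_0=n^{-2k/(2k+1)}/b$ with $b$ large gives (30) again. All assertions follow from (30). ∎

*Proof of corollary 2.* If $3^{-j}\le\ell(B)<3^{1-j}$, the cell $B$ meets a bounded number of Cantor intervals of generation $j$. Subdividing these verifies the covering condition of proposition 2. The upper bounds now follow from (6), (10) and (11).

For the lower bound, let $3\le j\le g-r$. Take the $2^{j-3}$ intervals of generation $j$ in $[8/27,1/3]$, which lies in a single cell. Each contains $2^r$ intervals of generation $j+r$. These are at least $3^{-j-r}$ apart and contain $n2^{-j-r}$ design points each.

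For any monic polynomial of degree $s$, one of these $2^r$ intervals has distance at least $3^{-j-r}/2$ from all its complex roots. So each member of our family has $\kappa\ge c(n2^{-j})^{1/2}3^{-js}$. The cost is therefore at most $C2^{j(3+2s/d)}/n$. Choose the largest $j$ for which this bound does not exceed $A$. For large $n$ it satisfies $3\le j\le g-r$, and (10) gives the result. ∎

*Proof of proposition 3.* Let $K\to\infty$ through the integers, and put $L=K^3$, $M=2^L$ and $b_l=2^{-l}M^{-3}$. For $1\le j\le M$ put $y_j=(j-1)/(2M)$. The $j$th cluster of the design consists of the points

$$z_{jl}=y_j+b_l,\quad\text{repeated }Mb_l^{1-2k}\text{ times},\qquad1\le l\le L.$$

In $Q=(1/2,1]$ we add the points $1/2+i/(2k+2)$, $1\le i\le k+1$, each repeated $KM$ times. Then $cL\le\log n\le CL$.

*The minimax risk.* Suppose that $f\in\mathcal H_k$ and its first $k-1$ derivatives vanish at $y_j$. With $F(x)=\int_0^x|f^{(k)}(y_j+t)|dt$ we have $|f(z_{jl})|\le b_l^{k-1}F(b_l)$. Hardy's inequality gives

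$$\sum_lMb_l^{1-2k}f(z_{jl})^2\le2M\int_0^{b_0}\frac{F(x)^2}{x^2}dx\le8M\int_{y_j}^{y_j+b_0}(f^{(k)})^2. \tag{31}$$

Fit a member of $\mathcal P_{k-1}$ by least squares in each cluster, and use the group means in $Q$. By (31), the total squared bias is at most $8M$ for every function in $\mathcal B(1)$. The total variance is at most $kM+k+1$. Thus $nR_n(1)\le CM$.

Since $M\ge n^c$, it remains to prove that, with probability tending to one,

$$\inf_{\lambda>0}|\hat m_\lambda-m_0|^2\ge cKM. \tag{32}$$

We first take $m_0(x)=x^k/k!$ and let $\hat m_\lambda$ minimize the criterion in (3) over either $\mathcal M_{k,k}$ or $\mathcal H_k$. Put $\hat h=\hat m_\lambda-m_0$. Let $\bar\epsilon$ be obtained by averaging the errors over tied design points. Then $|\bar\epsilon|^2$ and $|\bar\epsilon|_Q^2$ are $\chi^2$-distributed, with $ML+k+1$ and $k+1$ degrees of freedom.

*Weights with $n\lambda\ge KM$.* Let $f$ be zero on $[0,1/2]$. On $Q$, let it be $\hat m_\lambda$ minus its Taylor polynomial of degree $k-1$ at $1/2$. The function $\hat m_\lambda+\theta f$ is feasible for $|\theta|<1$. Differentiation at $\theta=0$ gives

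$$n\lambda J(f)=\langle\bar\epsilon-\hat h,f\rangle_Q.$$

Also $|f|_Q^2\le(k+1)KMJ(f)$. Hence $|f|_Q\le(k+1)(|\bar\epsilon|_Q+|\hat h|_Q)$.

On $Q$, the function $f-\hat h$ differs from $x^k/k!$ by a member of $\mathcal P_{k-1}$. Consequently,

$$c(KM)^{1/2}\le|f-\hat h|_Q\le(k+2)(|\bar\epsilon|_Q+|\hat h|_Q).$$

Since $|\bar\epsilon|_Q=O_P(1)$, the bound in (32) holds simultaneously for these weights.

*Weights with $n\lambda\le KM$.* Fix a smooth function $\phi$ with support in $(-1/4,1/4)$ and $\phi(0)=1$. Put

$$\phi_{jl}(x)=b_l^{k-1/2}\phi\{(x-z_{jl})/b_l\}.$$

These functions have disjoint supports, and $|\phi_{jl}|^2=M$ and $J(\phi_{jl})\le C$. The variables $e_{jl}=M^{-1/2}\langle\epsilon,\phi_{jl}\rangle$ are i.i.d. $N(0,1)$.

Let $v_j=\sum_l|\phi_{jl}^{(k)}|$, so that $\int v_j^2\le CL$ and $\int v_j\le CM^{-3/2}$. Let $w_j$ vanish outside $[y_j+1/(4M),y_j+1/(2M))$ and equal a member of $\mathcal P_{k-1}$ there, chosen so that

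$$\int(v_j-w_j)P=0\qquad\text{for all }P\in\mathcal P_{k-1}.$$

Rescaling these $k$ equations shows that $\sup|w_j|\le CM\int v_j\le1$ for large $K$.

Let $\psi$ be the $k$-fold integral from $0$ of $\sum_j(v_j-w_j)$. For $0<\alpha\le1$ put

$$h=\alpha\Big\{\psi+\sum_{j,l}\operatorname{sign}(e_{jl})\phi_{jl}\Big\}.$$

Then $h^{(k)}\ge-1$, so $m_0+h$ is feasible. Both $\psi$ and $h$ vanish on $Q$. Together with their first $k-1$ derivatives, they also vanish at every $y_j$. Using (31), we get

$$J(h)\le C\alpha^2ML,\qquad|h|^2\le C\alpha^2M^2L,\qquad|\psi|^2\le CM^2L.$$

In particular, $\langle\epsilon,\psi\rangle=O_P(ML^{1/2})$. Since $\mathrm E|e_{jl}|>1/2$, the law of large numbers gives $2\langle\epsilon,h\rangle\ge\alpha M^{3/2}L$ with probability tending to one.

On this event, compare the criterion at $\hat m_\lambda$ and at $m_0+h$. For a constant $C_3\ge1$ and all $\lambda\le KM/n$,

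$$
\begin{aligned}
2|\bar\epsilon||\hat h|\ge2\langle\epsilon,\hat h\rangle
&\ge2\langle\epsilon,h\rangle-|h|^2-KMJ(m_0+h)\\
&\ge\alpha M^{3/2}L-C_3\alpha^2KM^2L-2KM.
\end{aligned}
$$

For $\alpha=1/(2C_3KM^{1/2})$, the last expression equals $MK^2/(4C_3)-2KM$. With probability tending to one, $|\bar\epsilon|^2\le2MK^3$. Hence $|\hat h|^2\ge cKM$. This proves (32) for $r=k$, and also for the unconstrained spline.

*The case $r<k$.* Fix the design. For given data, the unconstrained splines, $\lambda>0$, form a bounded set in $\mathcal H_k$. Indeed, their norms $|\cdot|$ are at most $|Y|$, and their values of $J$ are at most that of any interpolant of the group means. By the Sobolev embedding, their $r$th derivatives are bounded in the supremum norm, uniformly in $\lambda$, by a finite random variable.

Now replace $m_0$ by $x^k/k!+\gamma_nx^r$, with $\gamma_n>0$. This function lies in $\mathcal B(1)$. Each unconstrained spline is shifted by $\gamma_nx^r$, so its error is unchanged. Choose the non-random number $\gamma_n$ so large that, with probability at least $1-1/n$, all the shifted splines lie in $\mathcal M_{k,r}$. On that event they equal the constrained splines, and (32) follows. ∎

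*Proof of proposition 4.* The bound on $R_n(0)$ holds because $\mathcal B(0)=\mathcal P_{k-1}$. Since $\mathcal M_{k,r}$ is a cone and $m_0=0$,

$$\|\hat m_\lambda\|_n^2+\lambda J(\hat m_\lambda)=\max_{f\in\mathcal M_{k,r}}\{2n^{-1}\langle\epsilon,f\rangle-\|f\|_n^2-\lambda J(f)\}. \tag{33}$$

Consider the integers $l\ge0$ with $2^l\le\lambda^{-1/(2k)}$. There are at least $c\log(e/\lambda)$ of them, and they satisfy $2^l\le n$. The functions

$$\psi_l(x)=2^{l/2}\{1-2^l(1-x)\}_+^s$$

lie in $\mathcal M_{k,r}$. They are non-negative and non-decreasing, so $\|\psi_l\|_n^2\ge\int\psi_l^2=1/(2s+1)$.

The set where $\psi_l>0$ has length $2^{-l}$ and contains at most $2n2^{-l}$ design points. Furthermore, $\psi_l\le2^{l/2}$ and $\lambda^{1/2}|\psi_l^{(k)}|\le C2^{l/2}$. Therefore

$$0\le n^{-1}\langle\psi_l,\psi_{l'}\rangle+\lambda\int\psi_l^{(k)}\psi_{l'}^{(k)}\le C2^{-|l-l'|/2}.$$

So $f=\sum_l\theta_l\psi_l$ satisfies $\|f\|_n^2+\lambda J(f)\le C_4\sum_l\theta_l^2$ for a constant $C_4$. The choice $\theta_l=(\langle\epsilon,\psi_l\rangle)_+/(nC_4)$ shows that (33) is at least

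$$\frac1{C_4n^2}\sum_l(\langle\epsilon,\psi_l\rangle)_+^2.$$

Each summand has expectation $n\|\psi_l\|_n^2/2\ge cn$. This proves the proposition. ∎

## References

Baraud, Y. & Maillard, G. (2025). Estimating a regression function under possible heteroscedastic and heavy-tailed errors. Application to shape-restricted regression. arXiv:2506.00852.

Bellec, P. C. (2018). Sharp oracle inequalities for least squares estimators in shape restricted regression. *Ann. Statist.* **46**, 745–780.

Ben-Tal, A. & Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* **139**, 165–170.

Birman, M. S. & Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sb.* **2**, 295–317.

Chatterjee, S. (2016). An improved global risk bound in concave regression. *Electron. J. Statist.* **10**, 1608–1629.

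Curry, H. B. & Schoenberg, I. J. (1966). On Pólya frequency functions IV: the fundamental spline functions and their limits. *J. Analyse Math.* **17**, 71–107.

Gill, R. D. & Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

Guntuboyina, A. & Sen, B. (2015). Global risk bounds and adaptation in univariate convex regression. *Probab. Theory Related Fields* **163**, 379–411.

Han, Q. & Wellner, J. A. (2018). Robustness of shape-restricted regression estimators: an envelope perspective. arXiv:1805.02542.

Kuchibhotla, A. K. & Patra, R. K. (2022). On least squares estimation under heteroscedastic and heavy-tailed errors. *Ann. Statist.* **50**, 277–302.

Mammen, E. (1991). Nonparametric regression under qualitative smoothness assumptions. *Ann. Statist.* **19**, 741–759.

Mammen, E. & Thomas-Agnan, C. (1999). Smoothing splines and shape restrictions. *Scand. J. Statist.* **26**, 239–252.

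Neykov, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inform. Theory* **69**, 1244–1260.

Prasadan, A. & Neykov, M. (2024). Some facts about the optimality of the LSE in the Gaussian sequence model with convex constraint. arXiv:2406.05911.

Utreras, F. (1985). Smoothing noisy data under monotonicity constraints: existence, characterization and convergence rates. *Numer. Math.* **47**, 611–625.

van der Vaart, A. W. & Wellner, J. A. (1996). *Weak convergence and empirical processes.* Springer, New York.

Van Trees, H. L. (1968). *Detection, estimation, and modulation theory, part I.* Wiley, New York.

Zhang, C.-H. (2002). Risk bounds in isotonic regression. *Ann. Statist.* **30**, 528–555.
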